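# Models Without Records: Pooled Training Makes Selection Bias Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on several sources absorbs their selection bias. Anonymous (2027) showed how to remove this bias when each model averages per-source predictors with recorded weights, and asked which records are needed when models are trained on pooled data. We show that none are needed if the sources have diverse input distributions and the weights are generic. Suppose at most $s$ of $A$ sources are biased, in arbitrary input-dependent ways. Predictions on unlabeled inputs determine the population predictor for every pattern of source use in which model $i$ pools $J_i>2s$ sources and $\sum_i(J_i-2s)\ge 9A^2$. The threshold $2s$ cannot be lowered, even with access to the training data. When every model uses every source, $4A$ models suffice, which is optimal up to a constant factor. Their predictions then also determine the mixture weights up to a projective transformation, and least squares recovers the population predictor with error of the same order as the models' own fitting error. For averaged predictors, no number of models allows recovery without records. The proofs rest on a new uniqueness theorem for projective reconstruction from one-dimensional views.

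## 1 Introduction

Several biased models can jointly reveal a quantity that each of them gets wrong. In *Models as Evidence*, Anonymous (2027) characterize when this happens under source selection. Their criterion is computed from the *source records*, which state how much of each source went into each model. For input-dependent predictions, they also require each model to approximate a fixed average of per-source predictors. Both requirements are restrictive. Records are often missing, and a model fitted to the union of several datasets is not a fixed average of models fitted to the parts. They leave open what must be recorded for such models to remain correctable.

Suppose three sources supply helpfulness ratings. Two report ratings faithfully but attract different prompts, while the third tends to discard negative ratings. Twelve teams each pool the three sources in their own proportions, train a classifier, and release only its predictions. Every classifier is biased, and the third source may dominate all twelve training sets. We ask: *can the unbiased predictor be recovered from these predictions, with no labels and no account of how any model was trained?*

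Represent each mixture by a point in a triangle whose vertices are the sources. The unbiased predictor belongs to the edge joining the two faithful sources. Under averaging, the mixtures that make a given prediction lie on a line parallel to this edge, so the predictions cannot tell the edge from its parallels. Under pooled training, a source has more influence where its inputs are more frequent. The lines of equal prediction then pass through a common point, which slides along the extension of the unbiased edge as the input changes. Each input thus reports the bearings of twelve unknown points from an unknown viewpoint. If the bearings determine the configuration, the viewpoints trace out the edge we want.

Two difficulties remain. The viewpoints are highly degenerate, so reconstruction theorems for generic cameras do not apply. The models are also imperfect, so uniqueness must come with stability. Our contributions are:

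- **When records are unnecessary.** For arbitrary patterns of source use and generic weights, enough models with more than $2s$ sources each identify the population predictor. This holds for all diverse sources and all selection rules at once (Theorem 1).
- **What predictions reveal.** Generic mixtures of $A$ sources are determined, up to projective equivalence, by the predictions of $4A$ models (Theorem 2). Correction then increases the models' fitting error by only a constant factor (Theorem 3).
- **Which resources are essential.** Recovery without records fails under averaging, fails when the unbiased sources have identical inputs, and needs a number of models linear in $A$ (Theorem 4).

## 2 Problem Setup

Let $(X,Y)$ follow the population law, with $Y\in\{0,1\}$ and input distribution $P_X$. The targets are the *population predictor* $p(x)=\Pr(Y=1\mid X=x)$ and the population rate $\theta=\mathbb E\,p(X)$.

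Each source $a\in[A]$ retains examples by its own unknown rule. We describe the retained data by the density $\pi_a>0$ of its inputs with respect to $P_X$, and by its conditional positive-label probability $q_a$. A source is *unbiased* if $q_a=p$, as happens when retention depends on the input alone. At most $s\ge1$ sources are biased. The functions $p$ and $q_a$ are otherwise arbitrary measurable maps into $[0,1]$.

Model $i\in[L]$ is trained on a mixture with weight vector $w_i$, which has $J_i$ positive entries summing to one. These vectors are the rows of $W$, and their supports form the *pattern* of source use. The Bayes predictor for the pooled data, under any strictly proper loss, is

$$f_i(x)=\Phi_i\big(W,\pi(x),q(x)\big):=\frac{\sum_aW_{ia}\pi_a(x)q_a(x)}{\sum_aW_{ia}\pi_a(x)}. \tag{1}$$

This is the distribution-weighted rule of Mansour et al. (2008). We call $(W,\pi,q,p)$ a *setting*.

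The learner knows $A$ and $s$. It can query trained models $\tilde f_i$, with values in $[0,1]$, that approximate the $f_i$, and it has unlabeled inputs from $P_X$. It does not know the weights, the pattern, the densities, or which sources are biased.

Our structural assumption concerns inputs only. The sources are *diverse* if

$$P_X\Big(\sum_ac_a\pi_a(X)=0\Big)=0\qquad\text{for every nonzero }c\in\mathbb R^A. \tag{2}$$

For example, (2) holds when $P_X$ has a Lebesgue density and the $\pi_a$ are linearly independent analytic functions on $\mathbb R^d$, such as distinct exponential tilts.

"Almost every $W$" refers to Lebesgue measure on the weights with a given pattern. We write $|\cdot|$ for norms in finite dimensions and $\|\cdot\|$ for the $L^2(P_X)$ norm. Equalities between functions hold almost everywhere.

## 3 Conditions for Recovery Without Records

### 3.1 Identifying the population predictor

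Call a weight matrix *nondegenerate* if every $s+1$ of its rows are linearly independent. Some such restriction is needed, since $L$ identical models could be either all unbiased or all trained on one biased mixture. When every $J_i>2s$, almost every $W$ is nondegenerate.

**Theorem 1** (Recovery without source records)**.** *Fix any pattern on at most $A$ sources such that*

$$J_i>2s\ \text{ for every } i,\qquad \sum_{i=1}^L(J_i-2s)\ge9A^2. \tag{3}$$

*Almost every $W$ with this pattern has the following property. Take any two settings, each with at most $A$ diverse sources of which at most $s$ are biased. Let the first have weights $W$ and the second have arbitrary nondegenerate weights. If $f=f'$, then $p=p'$.*

The exceptional set of weights does not depend on the sources. The selection rules may therefore be chosen by an adversary who knows $W$. If every model uses at least $A/2$ sources and $s\le A/8$, then $36A$ models satisfy (3).

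The threshold $2s$ is sharp. Suppose all models use the same $2s$ sources, half with conditional probability $p$ and half with $p'$. Either half could be the biased one, and even the training data would not tell which.

The proof counts parameters. On a set of inputs of positive probability, the algebraic relation between two explanations can be specified by $8A^2$ numbers. By (3), some models keep at least $2s$ degrees of freedom once these numbers are fixed. We vary the weights of such a model while the two explanations continue to agree. Removing the biased sources of one explanation costs $s$ degrees of freedom, and removing those of the other costs $s$ more. At the resulting signed mixture, one explanation predicts $p$ and the other predicts $p'$. Appendix B makes this precise and treats the case in which the second explanation has too little room to move.

Identification implies consistency that is uniform over selection rules. Fix $B\ge 1$ and a function $\omega$ with $\omega(t)\to0$ as $t\to0$. Let $\mathcal P$ contain the settings with at most $A$ sources and at most $s$ biased ones such that:

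- $1/B\le\pi_a\le B$ for every source;
- $P_X(|c^\top\pi(X)|<t)\le\omega(t)$ for all unit vectors $c$ and all $t>0$;
- every $s+1$ rows of the weight matrix have smallest singular value at least $1/B$.

**Corollary 1** (Uniform consistency)**.** *Let $W$ be as in Theorem 1. Given $\|\tilde f-f\|\le\varepsilon$, let $\hat p$ be the population predictor of any setting in $\mathcal P$ whose predictors are within $\varepsilon$ of $\tilde f$. As $\varepsilon\to0$, $\|\hat p-p\|\to0$ uniformly over all true settings in $\mathcal P$ with weights $W$.*

### 3.2 Reconstructing the missing records

We now let every model use every source. All lists of sources are then identical, and every model contains all of the biased data. For $A=2s+1$, condition (3) asks for quadratically many models. The next theorem reduces this to $4A$ and recovers the weights as well.

Call $W'$ *equivalent* to $W$ if $W'=DWG$, with $D$ positive diagonal and $G$ invertible. The rows then differ by a single projective transformation. An ambiguity of this kind is unavoidable, because sources can be replaced by mixtures of themselves. Let $\Omega$ be the set of inputs at which the $q_a$ are not all equal.

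**Theorem 2** (Predictions determine the mixtures)**.** *Fix $A$ diverse sources with $P_X(\Omega)>0$, and let $L\ge4A$. Almost every positive $W$ has the following property. Suppose any family of at most $A$ sources, diverse or not, gives the same predictors under some weights $W'$. Then:*

1. *That family has exactly $A$ sources, and $W'=DWG$ is equivalent to $W$.*
2. *On $\Omega$, the training input densities satisfy $(W'\pi')_i=D_{ii}\,g\cdot(W\pi)_i$ for a single function $g$.*
3. *If $A>2s$ and each family has at most $s$ biased sources, then $p'=p$.*

A single Bayes classifier says nothing about its training inputs. By part 2, a collection determines the ratio of any two models' input densities on $\Omega$, up to a constant.

Part 1 also permits auditing. If the weights of $A+1$ models are documented, those rows are left eigenvectors of $G$ in general position. Hence $G$ is scalar, and the weights of all other models are determined exactly.

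To prove the theorem, we regard the sources as spanning an $A$-dimensional space of pairs of functions. A predictor reveals an element of this space only up to multiplication by an unknown function. A competing explanation is a second space containing a multiple of each element. Among false competitors, take one whose intersection with the true space has the least codimension $k$. We show that it can be described by at most $k(2A-1-k)$ parameters, together with the weights of $2k$ models. Every further model imposes at least $k/2$ constraints. Comparing the two counts gives $L\le4A-2$, whatever the value of $k$ (Appendix C).

### 3.3 Recovery from imperfect models

The following estimator needs only an upper bound $B$. Let $\mathcal W$ be the set of $L\times A$ weight matrices with smallest singular value at least $1/B$. For $W'\in\mathcal W$ and $y\in[0,1]^L$, define

$$\ell(W',y)=\min\Big\{|y-\Phi(W',\pi',q')|^2:\ \pi'\in[1/B,B]^A,\ q'\in[0,1]^A,\ q'_1=\dots=q'_{A-s}\Big\}. \tag{4}$$

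Draw $N\ge2$ unlabeled inputs independently of the models, and choose $\widehat W\in\mathcal W$ to minimize the average of $\ell(W',\tilde f(X_j))$. At a new input $x$, solve (4) for $(\widehat W,\tilde f(x))$ and return $\hat p(x)=q_1'$. Ties are broken measurably.

**Theorem 3** (Correction preserves the learning rate)**.** *Fix $A>2s$ diverse sources, at most $s$ of them biased, and let $L\ge4A$. For almost every positive $W$, and every $B$ such that $1/B\le\pi_a\le B$ and $W\in\mathcal W$,*

$$\mathbb E\|\hat p-p\|^2\le C\Big(\sum_{i=1}^L\mathbb E\|\tilde f_i-f_i\|^2+\frac{\log N}{N}\Big). \tag{5}$$

*The constant $C$ depends on the setting and on $B$, but not on $N$ or on the trained models.*

Bound (5) has the form of inequality (6) of Anonymous (2027), which requires known weights and averaged predictors. The errors on the right compare each model with its own *biased* target, and they may be arbitrarily dependent.

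If those errors are $O(1/m)$ after training on $m$ labels and $N\ge m\log m$, then averaging $\hat p$ over $N$ fresh inputs estimates $\theta$ with mean squared error $O(1/m)$. No unbiased labels are used. The order of dependence on model error cannot be improved, since changing $p$ by $\varepsilon$ changes each $f_i$ by at most $\varepsilon$.

## 4 Training Rules, Input Diversity, and the Number of Models

Recovery without records used pooled training, diverse inputs, and linearly many models. None of the three can be dropped.

**Theorem 4** (What recovery requires)**.** *Let $A>2s$.*

1. *Suppose models output the averages $\sum_aW_{ia}q_a$, the matrix $W$ is positive, and some source is biased. For every $L$, another setting gives the same outputs and has $p'\ne p$.*
2. *The same holds under pooled training if all unbiased sources share one input distribution.*
3. *Under pooled training with $L=A+s-1$, there are diverse sources and a nonempty open set of positive $W$ for which $p$ is not identified. With $L=2A-1$, the same is true of the equivalence class of $W$ in Theorem 2.*
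4. *Under pooled training with one input distribution for all unbiased sources, known weights restore recovery. For $L\ge8s+4$ and almost every positive $W$, any two such settings with weights $W$ and densities in $[1/B,B]$ satisfy $|p-p'|\le C_WB^4|f-f'|$ pointwise.*

**Table 1: Recovery of the population predictor.** Entries assume $A>2s$ and generic positive weights. The margin $\kappa_s$ is that of Anonymous (2027).

| Models | Weights recorded | No records |
|---|---|---|
| Averaged predictors | Possible when $\kappa_s(W)>0$ | Impossible for every $L$ |
| Pooled data, identical unbiased inputs | $8s+4$ models suffice | Impossible for every $L$ |
| Pooled data, diverse inputs | $4A$ models suffice | $4A$ models suffice; $A+s-1$ do not |

Pooling and covariate shift make the observations nonlinear in the weights. Table 1 shows that this nonlinearity supplies the information that records would otherwise have to provide.

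## 5 Related Work

The closest work corrects bias with the help of source records. Anonymous (2027) introduced the problem, the model of a few biased sources, and the question about pooled training. Their criterion builds on sparse-error correction (Fawzi et al., 2014), which is also the origin of the threshold $2s$. Seeking a conditional law shared across different input distributions is the idea behind invariant prediction (Peters et al., 2016), where labeled data from each environment are available.

Methods for unknown mixtures observe more than label probabilities. Decontamination uses samples from the mixtures, with irreducibility (Katz-Samuels et al., 2019) or marginal independence (Kanamori et al., 2026). Training-mixture inference uses generated text (Luo et al., 2026) or model parameters (Huang et al., 2026), together with reference data from the candidate domains. Unsupervised ensembles use predictions alone, but the classical guarantees rest on conditionally independent errors (Dawid & Skene, 1979; Parisi et al., 2014). Here all models may share the same bias.

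Multiview geometry supplies the reconstruction problem. Hartley & Schaffalitzky (2009) and Ito et al. (2020) prove uniqueness for generic cameras given sufficiently many correspondences, with a two-fold exception for a minimal number of one-dimensional views. Åström & Kahl (2003) classify the ambiguous configurations in the plane. Theorem 2 holds in every dimension, uses linearly many points, and allows the views to satisfy arbitrary algebraic relations. The last feature is essential, because unbiased sources share $p$. Our Lemma A.1 is the dimension count used in phase retrieval (Balan et al., 2006), and Lemma B.1 is a special case of the positivity of multidegrees (Castillo et al., 2020).

## 6 Discussion and Conclusion

Models trained on pooled data from diverse sources carry enough information about their own mixtures to be corrected. When every model uses every source, $4A$ undocumented models identify the population predictor under the same majority condition that would be needed with the raw data.

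The results have limits. They concern generic weights and do not cover prescribed ones, such as exactly equal shares. The rate in Theorem 3 is proved for positive weights, with a constant that is neither explicit nor uniform over settings. The fit (4) is nonconvex, and we give no polynomial-time algorithm. The number of models needed to reconstruct the weights lies between $2A$ and $4A$, and its exact value remains open.

## Guide to the Appendix

Appendix A sets up the algebra. Appendix B proves Theorem 1 and Corollary 1. Appendices C, D, and E prove Theorems 2, 3, and 4, respectively. Varieties are complex, and $[w]$ is the projective point of a nonzero vector $w$.

## A Views and Generic Weights

A *view* is a linear map $z=(u,v):\mathbb C^A\to\mathbb C^2$. Each input gives a view $z_x$ with

$$u_x(w)=\sum_aw_a\pi_a(x)q_a(x),\qquad v_x(w)=\sum_aw_a\pi_a(x).$$

It has rank two exactly when $x\in\Omega$. Taking real and imaginary parts in (2) shows that, for diverse sources, $v_x(c)\ne0$ almost everywhere for each nonzero complex $c$.

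Let $\mathcal C$ be a coordinate subspace of codimension $s$ spanned by unbiased sources, so that $u_x=p(x)v_x$ on $\mathcal C$. Primes denote the same objects in a second setting. For $c\in\mathcal C$ and $c'\in\mathcal C'$,

$$\det\big(z_x(w_i),z'_x(w'_i)\big)=v_x(w_i)\,v'_x(w'_i)\,\big(f_i(x)-f_i'(x)\big), \tag{A.1}$$

$$\det\big(z_x(c),z'_x(c')\big)=v_x(c)\,v'_x(c')\,\big(p(x)-p'(x)\big). \tag{A.2}$$

We count parameters by transcendence degree. Fields denoted by $F$, with or without decorations, are countable algebraically closed subfields of $\mathbb C$. *Adjoining* a point means adjoining its affine coordinates and taking the algebraic closure.

For a point $\xi$ of a variety over $F$, let $\delta(\xi/F)$ be the transcendence degree of the resulting extension. It equals the dimension of the *locus* of $\xi$, the smallest closed subvariety over $F$ that contains $\xi$. The locus is irreducible, and $\delta$ is subadditive over tuples.

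Call $W$ *generic over $F$* if $\delta([w_1],\dots,[w_L]/F)=\sum_i(J_i-1)$. This holds for almost every $W$, since it fails only on the zero sets of countably many nonzero polynomials.

**Lemma A.1** (Quadrics through the weights)**.** *Let $W$ be positive and generic over $\overline{\mathbb Q}$, with $L\ge4A$. For any two views, the quadratic form $Q(w)=\det(z(w),z'(w))$ satisfies*

$$|Q|\le C_W\max_i|Q(w_i)|.$$

*If $z$ has rank two and $Q(w_i)=0$ for all $i$, then $z'$ is a scalar multiple of $z$.*

*Proof.* The form $Q$ has rank at most four. Such forms are sums of four squares, so they make up a closed cone over $\overline{\mathbb Q}$ of dimension at most $4A$. If a nonzero member vanished at every $w_i$, adjoining it would give $L(A-1)\le(4A-1)+L(A-2)$, contrary to $L\ge4A$. The inequality follows by compactness of the unit sphere in the cone.

Finally, if $uv'=vu'$ and the linear forms $u,v$ are independent, unique factorization gives $(u',v')=g(u,v)$ for a scalar $g$. □

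## B Proof of Recovery for Arbitrary Patterns

### B.1 An intersection lemma

**Lemma B.1.** *Let $\Sigma$ be an irreducible closed subvariety of a product of two projective spaces, with $\dim\mathrm{pr}_1\Sigma\ge2s$ and $\dim\mathrm{pr}_2\Sigma\ge s$. Then $\Sigma$ meets $\Lambda_1\times\Lambda_2$ for all linear subspaces $\Lambda_1,\Lambda_2$ of codimension $s$.*

*Proof.* Let $\Sigma^\circ$ be a dense open subset on which the fibers of $\mathrm{pr}_1$ have dimension $\dim\Sigma-\dim\mathrm{pr}_1\Sigma$. The set $\mathrm{pr}_2\Sigma^\circ$ contains a dense open subset of $\mathrm{pr}_2\Sigma$, so a general $\Lambda_2$ meets it.

A component of $\Sigma\cap\mathrm{pr}_2^{-1}\Lambda_2$ that meets $\Sigma^\circ$ has dimension at least $\dim\Sigma-s$. Its first projection is closed and has dimension at least $\dim\mathrm{pr}_1\Sigma-s\ge s$, so it meets $\Lambda_1$. Thus the closed set $\mathrm{pr}_2(\Sigma\cap\mathrm{pr}_1^{-1}\Lambda_1)$ meets a general subspace of codimension $s$. It therefore meets every such subspace. □

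### B.2 Proof of Theorem 1

Let $W$ be generic over $\overline{\mathbb Q}$. Suppose that $f=f'$ but $p\ne p'$ with positive probability.

Let $\mathcal S$ be the set of pairs of views satisfying the $L$ equations

$$\det\big(z(w_i),z'(w'_i)\big)=0. \tag{B.1}$$

It lies in an affine space of dimension at most $4A$. By (A.1), it contains $(z_x,z'_x)$ for almost every $x$. Hence there are an irreducible component $\mathcal S_0$ and a set $U$ of inputs of positive probability on which $(z_x,z'_x)\in\mathcal S_0$ and $p(x)\ne p'(x)$.

*A small field of definition.* Start with the ambient space $Y_0$. Suppose $Y_t$ is irreducible and strictly contains $\mathcal S_0$. Since $\mathcal S_0$ is a component of $\mathcal S$, some equation (B.1) does not vanish identically on $Y_t$. Intersect $Y_t$ with its zero set, and let $Y_{t+1}$ be a component containing $\mathcal S_0$.

The dimension drops at each step, so we reach $\mathcal S_0$ in at most $4A$ steps. Each step requires adjoining only one pair $(w_i,w'_i)$. Thus $\mathcal S_0$ is defined over a field $F$ of transcendence degree at most $8A^2$.

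*Models that keep $2s$ degrees of freedom.* Put $n_i=\delta([w_i]/F)\le J_i-1$. Genericity gives

$$\sum_i(J_i-1-n_i)\le8A^2 .$$

An index with $n_i<2s$ contributes at least $J_i-2s$ to this sum. By (3), the remaining indices satisfy $\sum(J_i-2s)\ge A^2$. There are therefore at least $A\ge s+1$ indices with $n_i\ge2s$.

*Each such model equals $p$ on $U$.* Fix such an index, and let $\Sigma$ be the locus of $([w_i],[w'_i])$ over $F$. Consider the pairs $([w],[w'])$ for which $\det(z(w),z'(w'))=0$ throughout $\mathcal S_0$. They form a closed set over $F$, which must contain $\Sigma$.

It follows that $\Sigma$ does not meet $\mathbb P\mathcal C\times\mathbb P\mathcal C'$. At a common point, (A.2) and diversity of both settings would give $p=p'$ on $U$.

Since $\dim\mathrm{pr}_1\Sigma=n_i\ge2s$, Lemma B.1 forces $\dim\mathrm{pr}_2\Sigma<s$. The fiber of $\Sigma$ over $[w'_i]$ then has dimension greater than $s$, so it contains a point $[c]\in\mathbb P\mathcal C$. On $U$,

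$$0=\det\big(z_x(c),z'_x(w'_i)\big)=v_x(c)\,v'_x(w'_i)\,\big(p(x)-f'_i(x)\big).$$

Hence $f'_i=p$ on $U$.

*Conclusion.* For almost every $x\in U$, the linear form $u'_x-p(x)v'_x$ vanishes on $s+1$ fixed rows of $W'$. These rows are independent, so their span contains a nonzero $c'\in\mathcal C'$. Then $(p'(x)-p(x))\,v'_x(c')=0$ on $U$, which contradicts diversity. □

### B.3 Proof of Corollary 1

If the claim fails, there are pairs of settings in $\mathcal P$, the first with weights $W$, such that $\|f_n-f'_n\|\to0$ and $\|p_n-p'_n\|\ge\eta>0$.

Pass to a subsequence along which the numbers of sources and the biased sets are constant and $W'_n\to W'$. We may also assume that the joint laws of $(\pi_n,q_n,p_n,\pi'_n,q'_n,p'_n)(X)$ converge weakly on their compact range. Take the limit law as a new input distribution. Its coordinates define two settings.

Weak convergence gives $f=f'$ and $\|p-p'\|\ge\eta$, and it preserves unbiasedness. The matrix $W'$ is nondegenerate. The sets $\{|c^\top\pi|<t\}$ are open, so their limiting probabilities are at most $\omega(t)$, and both settings are diverse. This contradicts Theorem 1, whose exceptional set does not depend on the input distribution. □

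## C Proof of the Reconstruction Theorem

### C.1 Reduction to a curve

Among Zariski-closed sets of views $\mathcal X$ with $P_X(x\in\Omega,\ z_x\in\mathcal X)>0$, choose a minimal one. It is irreducible, and each of its proper closed subsets has probability zero in this sense. By diversity, it has positive dimension and its views have no common nonzero kernel vector.

Let $F$ be a field of definition of $\mathcal X$. **In Appendices C and D, $W$ is positive and generic over $F$, and $L\ge4A$.** The field $F$ depends only on the sources.

**Lemma C.1.** *Let $O$ be a constructible set of views containing $z_x$ for almost every $x\in\Omega$. There are a smooth irreducible projective curve $\Gamma$ over $F$ and a $2\times A$ matrix $\zeta$ over $F(\Gamma)$ with the following properties, where $K=\mathbb C(\Gamma)$:*

1. *$\zeta(\xi)\in O$ for all but finitely many $\xi\in\Gamma$.*
2. *The $\mathbb C$-linear map $\zeta:\mathbb C^A\to K^2$ is injective, and its image spans $K^2$ over $K$.*

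*Proof.* By minimality, $O\cap\mathcal X$ is dense in $\mathcal X$, so it contains a nonempty open subset. The $F$-points of $\mathcal X$ are dense. Choose one in that open subset, one of rank two, and finitely many with no common nonzero kernel vector.

Any finite set of points on a positive-dimensional irreducible variety over an algebraically closed field lies on an irreducible curve in that variety. This is a standard consequence of Bertini's theorem; see Charles & Poonen (2016). Apply it over $F$, and let $\Gamma$ be the smooth projective model of the curve. □

Write $\mathcal V=\zeta\mathbb C^A$ and $y_i=\zeta w_i$. Subspaces of $K^2$ are complex subspaces unless stated otherwise. A subspace is *defined over $F'$* if it has a basis in $F'(\Gamma)^2$.

For $\xi\in\Gamma$, let $\mathcal E_\xi$ be the module generated by $\mathcal V$ over the local ring at $\xi$. It is free of rank two. Reduction modulo the maximal ideal gives a map $\mathrm{ev}_\xi:\mathcal E_\xi\to\mathbb C^2$ that is surjective on $\mathcal V$.

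The kernels of these maps on $\mathcal V$ form a one-parameter family of subspaces of codimension two. Their union is a proper closed subset of $\mathbb P\mathcal V$ defined over $F$. By genericity, $\mathrm{ev}_\xi y_i\ne0$ for every $\xi$. Thus $y_i$ is part of a basis of $\mathcal E_\xi$, and for $\lambda\in K$,

$$\lambda y_i\in\mathcal E_\xi\ \Longrightarrow\ \lambda\text{ has no pole at }\xi. \tag{C.1}$$

A function on $\Gamma$ without poles is constant, so

$$Ky_i\cap\mathcal V=\mathbb Cy_i. \tag{C.2}$$

In particular, $[y_i]$ is defined over $F'\supseteq F$ whenever the line $Ky_i$ contains a nonzero vector of $F'(\Gamma)^2$.

### C.2 Few constraints force a large overlap

**Lemma C.2.** *Let $\mathcal V'\subset K^2$ have dimension at most $A$ and be defined over $F'\supseteq F$. Suppose $0\ne\lambda y_i\in\mathcal V'$, and put $n=\delta([y_i]/F')$. Then*

$$\dim(\lambda\mathcal V\cap\mathcal V')\ge2n+2-A.$$

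*Proof.* Outside finitely many $F'$-points we have $\mathcal V'\subset\mathcal E_\xi$. By (C.1), all poles of $\lambda$ are therefore $F'$-points.

Set $F_0=F'$. As long as $\lambda$ has a zero $\xi_{j+1}$ that is not an $F_j$-point, adjoin it to obtain $F_{j+1}$. Each step raises the transcendence degree by one. Suppose the process stops after $h$ steps.

The divisor of $\lambda$ is defined over $F_h$, and hence so is a scalar multiple of $\lambda$. The space $\{y\in\mathcal V:\lambda y\in\mathcal V'\}$ is thus defined over $F_h$, and it contains $y_i$. Therefore

$$n\le h+\dim(\lambda\mathcal V\cap\mathcal V')-1. \tag{C.3}$$

No $\xi_j$ is an $F'$-point, so the entries of all elements of $\mathcal V$ and $\mathcal V'$ are regular there. Let $\mathcal V'_j$ consist of the elements of $\mathcal V'$ that vanish at $\xi_1,\dots,\xi_j$. This space is defined over $F_j$ and contains $\lambda y_i$.

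Put $m=\min(h,n)$ and let $j<m$. Then $\mathcal V'_j$ spans $K^2$ over $K$. Otherwise it would lie in $Ky_i$, so $[y_i]$ would be defined over $F_j$, giving $n\le j$.

Two elements of $\mathcal V'_j$ therefore have a nonzero determinant in $F_j(\Gamma)$. This determinant cannot vanish at $\xi_{j+1}$, which is not an $F_j$-point. So $\dim\mathcal V'_{j+1}=\dim\mathcal V'_j-2$, and consequently $\dim\mathcal V'_m\le A-2m$.

Adjoining the point $[\lambda y_i]\in\mathbb P\mathcal V'_m$ to $F_m$ gives a field of definition of $[y_i]$. Hence $n\le m+(A-2m-1)$, that is, $m\le A-1-n$.

If $m=h$, the claim now follows from (C.3). If $m=n$, then $2n+2-A\le1$, and the claim holds because the intersection contains $\lambda y_i$. □

### C.3 Uniqueness of the source space

**Proposition C.3.** *If a subspace $\mathcal V'\subset K^2$ of dimension at most $A$ contains a nonzero element of every line $Ky_i$, then $\mathcal V'=g\mathcal V$ for some nonzero $g\in K$.*

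*Proof.* Call a counterexample *spurious*, and suppose one exists. Multiplication by a nonzero element of $K$ preserves this property, so some spurious space contains one of the $y_i$. Among all such spaces, choose $\mathcal V'$ so that $\mathcal K=\mathcal V\cap\mathcal V'$ has the largest dimension, say $A-k$. Then $k\ge1$, and $y_{i_0}\in\mathcal K$ for some $i_0$.

*A linear system.* Fix nonzero $\lambda_i$ with $\lambda_iy_i\in\mathcal V'$. Choose an index set $I$ such that the vectors $\lambda_jy_j$, $j\in I$, form a basis modulo $\mathcal K$ of the span of all the $\lambda_iy_i$. Then $|I|\le k$, and each $\lambda_j$ with $j\in I$ is nonconstant. Also $I\neq\varnothing$. Otherwise (C.2) would put every $y_i$ in $\mathcal K$, although the $y_i$ span $\mathcal V$.

There are $\kappa_i\in\mathcal K$ and $c_{ij}\in\mathbb C$ such that the affine functions

$$Y_i(\mu)=\kappa_i+\sum_{j\in I}c_{ij}\mu_jy_j,\qquad\mu\in K^I,$$

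take the values $\lambda_iy_i$ at $\mu=(\lambda_j)_{j\in I}$. The equations

$$\det\big(y_i,Y_i(\mu)\big)=0,\qquad i\in[L], \tag{C.4}$$

form a consistent linear system over $K$ in at most $k$ unknowns. It is equivalent to a subsystem indexed by some $I'$ with $|I'|\le k$.

Let $F^*$ be obtained from $F$ by adjoining $w_i$ for $i\in I\cup I'$. Obtain $F'$ from $F^*$ by adjoining the Grassmannian point $\mathcal K$ and the points $[\kappa_i:(c_{ij})_j]\in\mathbb P(\mathcal K\oplus\mathbb C^I)$ for $i\in I'$. Then

$$\operatorname{trdeg}(F'/F^*)\le k(A-k)+k(A-1)=k(2A-1-k), \tag{C.5}$$

and the solution set of (C.4) is defined over $F'(\Gamma)$.

*A spurious space over $F'$.* We claim that (C.4) has a solution $\mu\in F'(\Gamma)^I$ with every $Y_i(\mu)\ne0$ and some $\mu_j$ nonconstant.

If the solution is unique, it is $(\lambda_j)_{j\in I}$, which has these properties. Otherwise, parametrize the solutions by free coordinates. Each condition $Y_i(\mu)=0$ defines a proper affine subspace of the solutions, since it fails at $(\lambda_j)$. We can avoid all of them while choosing the free coordinates from the infinite set $F'(\Gamma)\setminus F'$. This proves the claim.

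Set $\widetilde{\mathcal V}=\mathcal K+\operatorname{span}\{\mu_jy_j:j\in I\}$. It has dimension at most $A$ and is defined over $F'$. It contains each nonzero vector $Y_i(\mu)$, which by (C.4) has the form $\tilde\lambda_iy_i$.

Suppose $\widetilde{\mathcal V}=g\mathcal V$. Since $y_{i_0}\in\widetilde{\mathcal V}$, (C.2) makes $g$ constant. It then makes every $\mu_j$ constant, which is false. So $\widetilde{\mathcal V}$ is spurious.

*The count.* For each $i$, the space $\tilde\lambda_i^{-1}\widetilde{\mathcal V}$ is spurious and contains $y_i$. The choice of $k$ gives $\dim(\tilde\lambda_i\mathcal V\cap\widetilde{\mathcal V})\le A-k$. By Lemma C.2,

$$\delta([y_i]/F')\le A-1-k/2 .$$

The $M\ge L-2k$ points with indices outside $I\cup I'$ have joint transcendence degree $M(A-1)$ over $F^*$. With (C.5), this gives

$$M(A-1)\le k(2A-1-k)+M(A-1-k/2).$$

Hence $M\le4A-2-2k$ and $L\le4A-2$, a contradiction. □

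### C.4 Proof of Theorem 2

Pad $W'$ with zero columns if necessary. Let $O$ be the set of views $z$ for which some view $z'$ satisfies (B.1) with every $z'(w'_i)\ne0$. This set is constructible, and it contains almost every $z_x$. Apply Lemma C.1.

With $z=\zeta$, the equations (B.1) are linear in $z'$ over $K$. At all but finitely many points of $\Gamma$, a basis of their solutions specializes to a basis of the complex solutions. So none of the maps $z'\mapsto z'(w'_i)$ vanishes on all solutions over $K$. As $K$ is infinite, some solution $\zeta'$ has $0\ne\zeta'w'_i\in Ky_i$ for every $i$.

By Proposition C.3, $\zeta'\mathbb C^A=g\mathcal V$. Thus $\zeta'G^\top=g\zeta$ for an invertible complex matrix $G$. By (C.2), $w'_i=d_iG^\top w_i$ with nonzero constants $d_i$. That is, $W'=DWG$ with $D=\operatorname{diag}(d_i)$. This matrix has rank $A$, so no column was padded.

For almost every $x\in\Omega$, Lemma A.1 applied to $z_x$ and $z'_x\circ G^\top$ gives a scalar $g(x)$ with

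$$z'_x(G^\top w)=g(x)\,z_x(w)\qquad\text{for all }w. \tag{C.6}$$

In particular, $v'_x(w'_i)=d_i\,g(x)\,v_x(w_i)$. Both densities are positive, so after rescaling $G$ we may take every $d_i>0$. Then $G$ is real. This proves parts 1 and 2.

If $A>2s$, there is a nonzero $c\in\mathcal C$ with $G^\top c\in\mathcal C'$. By (A.2) and (C.6), $g(x)v_x(c)^2(p-p')=0$ on $\Omega$, so $p=p'$ there. Off $\Omega$, every $f_i$ equals $p$. Hence $\sum_aW'_{ia}\pi'_a(q'_a-p)=0$ for all $i$, and full column rank gives $q'_a=p$ for every $a$. □

The proof of part 1 used only that a suitable $z'_x$ exists separately at almost every input. It did not require the competing densities to be measurable or normalized.

## D Proof of the Risk Bound

### D.1 First-order uniqueness

Let $\mathcal T=\{DW+WG\}$, where $D$ ranges over real diagonal matrices and $G$ over real $A\times A$ matrices.

**Lemma D.1.** *Suppose $P_X(\Omega)>0$, and let $H\in\mathbb R^{L\times A}$ have rows $h_i$. Assume that for almost every $x\in\Omega$ there is a view $\dot z$ with $\det\big(z_x(w_i),\,\dot z(w_i)+z_x(h_i)\big)=0$ for all $i$. Then $H\in\mathcal T$.*

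*Proof.* Apply Lemma C.1 to the set of views for which this linear system in $\dot z$ is solvable. The system is then solvable over $K$. So there are a $2\times A$ matrix $\psi$ over $K$ and $\mu_i\in K$ with

$$\psi w_i+\zeta h_i=\mu_iy_i. \tag{D.1}$$

Subtracting $\mu_1\zeta$ from $\psi$, we may assume $\mu_1=0$.

Fix $\xi\in\Gamma$ with local parameter $t$. Let $e\ge0$ be least such that $t^e\psi\,\mathbb C^A\subset\mathcal E_\xi$, and suppose $e\ge1$. Then $\psi_0=\mathrm{ev}_\xi\circ t^e\psi$ is a nonzero view.

By (D.1) and (C.1), each $t^e\mu_i$ is regular at $\xi$, and $\psi_0(w_i)$ is a multiple of $\mathrm{ev}_\xi y_i$. Lemma A.1 gives $\psi_0=c\cdot\mathrm{ev}_\xi\circ\zeta$ for a scalar $c$. But $\psi_0(w_1)=0$ while $\mathrm{ev}_\xi y_1\neq0$. So $c=0$, a contradiction.

Thus $e=0$ at every point. By (D.1) and (C.1), each $\mu_i$ has no poles and is constant. Then $\psi w_i\in\mathcal V$ for all $i$, so $\psi=\zeta G^\top$ for a complex matrix $G$. Equation (D.1) becomes $H=\operatorname{diag}(\mu_i)W-WG$. Taking real parts finishes the proof. □

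### D.2 Stability

A *candidate* consists of $W'\in\mathcal W$ and measurable functions $\pi',q'$ satisfying the constraints in (4). Write $p'=q_1'$ and $f'=\Phi(W',\pi',q')$.

**Proposition D.2.** *Under the assumptions of Theorem 3, there is a constant $C$ such that $\|p'-p\|\le C\|f'-f\|$ for every candidate.*

*Proof.* If $P_X(\Omega)=0$, every $f_i$ equals $p$, and

$$\sum_aW'_{ia}\pi'_a(q'_a-p)=(W'\pi')_i\,(f'_i-f_i).$$

This gives $|p'-p|\le B^3|f'-f|$.

Now let $P_X(\Omega)>0$. Suppose there are candidates with $\|p_n-p\|>n\varepsilon_n$, where $\varepsilon_n=\|f_n-f\|$. Then $\varepsilon_n\to0$. We pass to subsequences freely. Constants in $\lesssim$ do not depend on $n$ or $x$, and we suppress $x$ in the notation.

*Step 1: alignment.* We may assume that $W_n\to W_\infty$ and that $f_n\to f$ almost everywhere. At almost every input, a limit point of $(\pi_n,q_n)$ reproduces $f$ with weights $W_\infty$. By Appendix C.4, $W_\infty=DWG$.

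Let $\mathcal N$ be a linear complement of $\mathcal T$. The map $(D',G',H)\mapsto D'(W+H)G'$, with $H\in\mathcal N$, is a submersion at $(D,G,0)$. Hence, for large $n$,

$$W_n=D_n(W+H_n)G_n,\qquad (D_n,G_n,H_n)\to(D,G,0),\qquad H_n\in\mathcal N.$$

Let $z_n=(u_n,v_n)$ be the candidate's view composed with $G_n^\top$. These views are uniformly bounded and bounded away from zero. Put $Q_n=uv_n-vu_n$. With $h_{n,i}$ the rows of $H_n$,

$$Q_n(w_i)+\det\big(z(w_i),z_n(h_{n,i})\big)=v(w_i)\,v_n(w_i+h_{n,i})\,(f_i-f_{n,i}). \tag{D.2}$$

By Lemma A.1, $|Q_n|\lesssim|f_n-f|+|H_n|$ pointwise.

*Step 2: $|H_n|\lesssim\varepsilon_n$.* Otherwise we may assume that $\varepsilon_n/|H_n|\to0$, that $H_n/|H_n|\to H\in\mathcal N\setminus\{0\}$, and that $(f_n-f)/|H_n|\to0$ almost everywhere.

Fix an input in $\Omega$ at which the last limit holds. Along a further subsequence, $z_n$ and $Q_n/|H_n|$ converge. Since $Q_n\to0$, the limit of $z_n$ is $gz$ with $g\ne0$. The forms $w\mapsto\det(z(w),\dot z(w))$ make up a linear space containing every $Q_n$. So the limit of $Q_n/|H_n|$ is $g\det(z,\dot z)$ for some view $\dot z$.

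Dividing (D.2) by $|H_n|$ and taking limits yields the hypothesis of Lemma D.1. Then $H\in\mathcal T$, a contradiction. Consequently $\|Q_n\|\lesssim\varepsilon_n$.

*Step 3: an elementary bound.* Let $\phi,\chi$ be linear forms and $a,b$ be vectors, with $\phi(a)\ge1/B$ and $|\phi(b)|\lesssim1$. If the product $\phi\chi$ is at most $\eta$ in absolute value at $a$, $b$, and $a+b$, then

$$|\chi(a)|+|\chi(b)|\lesssim\eta. \tag{D.3}$$

Indeed, $|\chi(a)|\le B\eta$, and polarization gives $|\phi(a)\chi(b)+\phi(b)\chi(a)|\le3\eta$.

*Step 4: the candidate's unbiased source is nearly unbiased.* Let $\mathcal C_n=G_n^{-\top}\operatorname{span}(e_1,\dots,e_{A-s})$ and $a_n=G_n^{-\top}e_1$. Then $u_n=p_nv_n$ on $\mathcal C_n$, and $v_n(a_n)\ge1/B$. Since $A>2s$, there is a real unit vector $b_n\in\mathcal C\cap\mathcal C_n$. Write $\tau=u-pv$, which vanishes on $\mathcal C$.

On $\mathcal C_n$ we have $Q_n=v_n\cdot(u-p_nv)$. Applying (D.3) to $a_n$ and $b_n$ gives

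$$|\tau(a_n)+(p-p_n)v(a_n)|+|(p-p_n)v(b_n)|\lesssim|Q_n|.$$

Multiplying the first term by $|v(b_n)|$ shows that $|\tau(a_n)v(b_n)|\lesssim|Q_n|$.

The functions $\tau(a)$, for $a\in\mathbb R^A$, form a finite-dimensional subspace of $L^2(P_X)$. For a unit element $\varphi$ of this subspace and a unit vector $b$, diversity gives $\|\varphi\,v(b)\|>0$. By compactness, this norm is bounded below. Therefore $\|\tau(a_n)\|\lesssim\varepsilon_n$.

*Step 5: conclusion.* Let $c\in\mathcal C$ be a coordinate vector, so that $v(c)\ge1/B$ and $\tau(c)=0$. We have the identity

$$v\cdot(u_n-pv_n)=\tau v_n-Q_n.$$

Applying (D.3) to $c$ and $a_n$ gives $|p_n-p|\,v_n(a_n)\lesssim|Q_n|+|\tau(a_n)|$. Hence $\|p_n-p\|\lesssim\varepsilon_n$, contrary to the choice of the sequence. □

### D.3 Proof of Theorem 3

Condition on the trained models, and put $\varepsilon=\|\tilde f-f\|$. Let $R(W')=\mathbb E\,\ell(W',\tilde f(X))$, and let $\widehat R$ be its empirical version. After reordering the sources, the true setting is a candidate, so $R(W)\le\varepsilon^2$.

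The loss takes values in $[0,L]$. It is Lipschitz in $W'$, because all denominators in $\Phi$ are at least $1/B$. Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. So for each fixed $W'$,

$$\mathbb E\exp\Big\{\frac NL\Big(\tfrac12R(W')-\widehat R(W')\Big)\Big\}\le1.$$

The set $\mathcal W$ has a $1/N$-net of size at most $(CN)^{LA}$. Summing over the net and using Jensen's inequality gives $\mathbb E\sup_{\mathcal W}(R-2\widehat R)\lesssim\log N/N$. Since $\mathbb E\widehat R(\widehat W)\le R(W)$, we obtain

$$\mathbb ER(\widehat W)\lesssim\varepsilon^2+\frac{\log N}{N}.$$

The fitted candidate has predictors $\hat f$ with $\|\hat f-f\|^2\le2R(\widehat W)+2\varepsilon^2$. Apply Proposition D.2 and average over the trained models. □

## E Proofs for the Resource Comparison

**Parts 1 and 2.** Let $U$ be the set of unbiased sources, let $b$ be a biased source, and take a small $\eta>0$. Define

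$$W'_{ia}=\frac{W_{ia}}{1-\eta}\quad(a\in U),\qquad W'_{ib}=W_{ib}-\frac{\eta}{1-\eta}\sum_{a\in U}W_{ia},$$

and leave the other columns unchanged. The new rows are positive and sum to one.

Under averaging, replace $p$ by $(1-\eta)p+\eta q_b$ at all sources in $U$. Under pooling, replace the common joint law $P_0$ of these sources by $(1-\eta)P_0+\eta P_b$, where $P_b$ is the joint law of source $b$. In both cases every model is unchanged. The conditional probability shared by $U$ changes wherever $q_b\ne p$.

**Part 3.** Take $p=1/2$. Let $q_1,\dots,q_s$ be distinct constants in $(0,1)\setminus\{1/2\}$, and let the other sources be unbiased. Let $W_0$ have the rows $e_a$ for $a\le s$ and $(e_1+e_a)/2$ for $2\le a\le A$.

At $\pi=\mathbf 1$, the Jacobian of $\Phi(W_0,\cdot,\cdot)$ with respect to $(q_1,\dots,q_s,\pi_2,\dots,\pi_A)$ is triangular. Its diagonal entries are $1$ and $(q_a-q_1)/4\ne0$.

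Let $X$ be uniform on a small ball around $\mathbf 1$, and set $\pi(x)=x$. Take any positive $W$ near $W_0$ and any constant $p'$ near $1/2$. By the implicit function theorem, the listed variables can be adjusted smoothly in $x$ so that replacing $p$ by $p'$ leaves $f$ unchanged. The map $x\mapsto\pi'(x)$ is $C^1$-close to the identity, so diversity is preserved.

To normalize, divide each $\pi'_a$ by its mean, multiply column $a$ of the weights by that mean, and rescale the rows. This does not change $f$.

For the second statement, add the rows $e_a$ for $a>s$ and let all the $q_a$ vary. The Jacobian is again invertible, so every $W'$ near $W$ reproduces $f$. Normalization preserves the equivalence class of $W'$. These matrices form a set of dimension $(2A-1)(A-1)$, whereas an equivalence class has dimension at most $A^2-1$. The latter is smaller because $A\ge3$.

**Part 4.** Choose $2s$ sources that include the biased sources of both settings. Within each setting the remaining sources are identical, so we merge them into one source, indexed by $0$, by adding their columns. For almost every $W$, each of the finitely many merged matrices is generic.

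Apply Lemma A.1 with $2s+1$ sources to $Q=\det(z_x,z'_x)$. By (A.1), its values at the merged rows are at most $B^2|f-f'|$ in absolute value. By (A.2), $|Q(e_0)|\ge B^{-2}|p-p'|$. The stated bound follows. □
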